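# The Sharp Modulus of Continuity of Conditional Fisher Information on Sums of Independent Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Yao, Yuan and Wang proved that Fisher information is $L^1$-continuous on Gaussian-smoothed densities that satisfy a uniform tail condition. We determine how far this theorem can be improved. Let $W_n=n^{-1/2}\sum_{i=1}^n\xi_i$, where the pairs $(\xi_i,\eta_i)$ are independent and $\mathbb EJ(\xi_i\mid\eta_i)\le1$. Over all such sums, the modulus of continuity of $\mathbb EJ(W_n\mid\eta_1,\dots,\eta_n)$ with respect to the total variation distance between joint laws is
$$\epsilon^{1-1/n}\min\{n,\log(e/\epsilon)\},$$
up to absolute constant factors. Thus two summands give continuity, with no Gaussian component and no tail condition, and one summand does not. Under Gaussian smoothing the modulus has order $\epsilon\log(e/\epsilon)$. We also find its order on every nontrivial tail-controlled class, and on none of them is Fisher information Lipschitz. The main ingredient is a bound for the $2n$-th moment of the score of a sum of $n$ independent variables by $C^n$ times the product of their Fisher informations. The order $2n$ is optimal.

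## 1. Introduction

The information-theoretic approach to the central limit theorem, as developed by Barron [2] and by Johnson and Barron [9], moves back and forth between entropy and the Fisher information $J(p)=\int p'^2/p$. Passing from entropy to Fisher information is delicate, because $J$ is in general only lower semicontinuous [6].

Ma et al. [12] found that a Gaussian perturbation restores continuity. In their work on the entropic conditional central limit theorem, Ye, Yao, Yuan and Wang [16, Theorem 3.1] proved that $J$ is $L^1$-continuous on the closure of
$$\mathcal I_{a,l}=\{f_{X_0+G_a}:\ \mathbb EX_0=0,\ L_{X_0+G_a}(R)\le l(R)\text{ for all }R>0\}.$$
Here $G_a\sim\mathcal N(0,a)$ is independent of $X_0$, $L_X(R)=\mathbb E[X^2\mathbf 1_{\{|X|\ge R\}}]$ for centered $X$, and $l(R)\to0$ as $R\to\infty$. Ye and Yao [15] extended the method to a second-order functional. The proof in [16] uses compactness and gives no modulus of continuity.

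This note asks whether the Gaussian component and the tail condition are needed, and how strong the continuity can be. We show that the Gaussian component can be replaced by $n\ge2$ independent summands with bounded expected conditional Fisher information, and that the tail condition can be dropped. The modulus of continuity then has the exact order
$$\Omega_n(\epsilon)=\epsilon^{1-1/n}\min\{n,\log(e/\epsilon)\},$$
uniformly in $n$. Gaussian smoothing is the case $n=\infty$, where $\Omega_\infty(\epsilon)=\epsilon\log(e/\epsilon)$. In that case a nontrivial tail condition gains at most a factor of order $\log\log(1/\epsilon)$.

The main new ingredient is an inequality for the density $p$ of a sum of independent variables $X_1,\dots,X_n$:
$$\int\Big|\frac{p'}{p}\Big|^{2n}p\le C^n\prod_{i=1}^nJ(X_i).\tag{1.1}$$
Each summand thus contributes two moments to the score. The right side is linear in each $J(X_i)$, so the inequality passes to conditional laws under a first-moment assumption on the conditional Fisher information.

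Higher moments of scores were studied by Lions and Toscani [11] and by Bobkov [4], who bounded them for sums in terms of score moments of the summands, or of the total variation norms of their densities. The case $n=2$ of (1.1) follows from [5, Theorems 1.3 and 1.5]. That paper also proves $\int(p^{(n)})^2/p\le\prod_iJ(X_i)$. This does not by itself control the score: for $p(x)=x^2e^{-x^2/2}/\sqrt{2\pi}$, the integral is finite for every odd $n$, but the score has no third moment. To our knowledge, (1.1) is new for $n\ge3$.

Section 2 states the results on the modulus of continuity. Section 3 proves (1.1) and a continuity estimate. Section 4 proves the main theorem and constructs the extremal examples. Appendix A treats the classes $\mathcal I_{a,l}$.

## 2. Main results

Throughout, $G$ is standard Gaussian with density $\varphi$, and $\|\cdot\|_1$ denotes the $L^1$ norm of a function or the total variation norm of a signed measure. Side information takes values in standard Borel spaces. The random variable $J(X\mid Y)$ is the Fisher information of the conditional law of $X$ given $Y$.

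For $a>0$ and $n\in\mathbb N^+$, let $\mathcal S_{n,a}$ be the set of laws of pairs $(W_n,Y)$ such that
$$W_n=\frac{\xi_1+\dots+\xi_n}{\sqrt n},\qquad \mathbb EJ(\xi_i\mid\eta_i)\le\frac1a\quad(1\le i\le n),$$
the pairs $(\xi_i,\eta_i)$ are independent, and $Y$ is a measurable function of $\boldsymbol\eta_n=(\eta_1,\dots,\eta_n)$. The pairs need not be identically distributed, and no moments of $\xi_i$ are assumed.

Let $\mathcal S_{\infty,a}$ be the set of laws of $(X_0+G_a,Y)$ with $G_a$ independent of $(X_0,Y)$. Splitting $G_a$ into $n$ independent parts shows that $\mathcal S_{\infty,a}\subset\mathcal S_{n,a}$ for every $n$. Define
$$\omega_{n,a}(\epsilon)=\sup\big|\mathbb EJ(X\mid Y)-\mathbb EJ(\tilde X\mid\tilde Y)\big|,$$
where the supremum is over laws in $\mathcal S_{n,a}$, on a common space, with $\|P_{X,Y}-P_{\tilde X,\tilde Y}\|_1\le\epsilon$.

**Theorem 2.1 (Sharp modulus of continuity).** *There are absolute constants $c,C>0$ such that, for all $a>0$, $n\in\mathbb N^+\cup\{\infty\}$ and $0<\epsilon\le1$,*
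$$\frac ca\,\Omega_n(\epsilon)\le\omega_{n,a}(\epsilon)\le\frac Ca\,\Omega_n(\epsilon).$$
*The lower bound already holds without side information and, for finite $n$, with identically distributed summands.*

The next theorem describes the effect of a tail condition. By scaling we take $a=1$. Call $l$ *nontrivial* if $\mathcal I_{1,l}$ contains a density other than $\varphi$. For such $l$, set
$$\omega_l(\epsilon)=\sup\{|J(p)-J(q)|:\ p,q\in\mathcal I_{1,l},\ \|p-q\|_1\le\epsilon\},$$
$$s(\epsilon)=\inf_{R>0}\frac1R\log\frac{l(R)}{\epsilon L_G(R)},\qquad B(\epsilon)=\frac{\log(1/\epsilon)}{s(\epsilon)^2}.$$

**Theorem 2.2 (Tail-controlled classes).** *Let $l:(0,\infty)\to[0,\infty)$ be nontrivial. As $\epsilon\to0$,*
$$\omega_l(\epsilon)\asymp\frac{\epsilon\log(1/\epsilon)}{\log(e+B(\epsilon))},$$
*with constants that may depend on $l$. If $B(\epsilon)\to\infty$, then*
$$\omega_l(\epsilon)=(2+o(1))\frac{\epsilon\log(1/\epsilon)}{\log B(\epsilon)}.\tag{2.1}$$
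*For every nontrivial $l$,*
$$\omega_l(\epsilon)\ge(2-o(1))\frac{\epsilon\log(1/\epsilon)}{\log\log(1/\epsilon)}.\tag{2.2}$$

We do not determine the optimal constants in Theorem 2.1, or in Theorem 2.2 when $B$ stays bounded.

**Remark 2.3 (Comparison with previous results).** The case $n=\infty$ of Theorem 2.1 contains the continuity statement of [16, Theorem 3.1], with a bound that does not depend on $l$. The factor in (2.2) also occurs in the regret–Hellinger inequality of Chen and Wu [8] for Gaussian mixtures with compactly supported mixing laws. Their inequality concerns the squared distance between two scores. Our proof of Theorem 2.2 uses polynomial approximation, as do [8] and the comparison of total variation and Hellinger distances by Jung and Gao [10].

**Remark 2.4 (Higher dimensions).** Consider normalized sums of $n$ independent vectors in $\mathbb R^d$ whose Fisher information matrices satisfy $\mathbf J(\xi_i)\preceq a^{-1}I$. If $v$ is a unit vector and $\Pi$ is the projection onto $v^\perp$, then $v^{\mathsf T}\mathbf J(X)v=\mathbb EJ(\langle X,v\rangle\mid\Pi X)$. Take $\eta_i=\Pi\xi_i$ and $Y=\Pi W_n$. For the densities $p,q$ of two such sums with $\|p-q\|_1\le\epsilon\le1$, Theorem 2.1 gives the dimension-free bound
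$$\|\mathbf J(p)-\mathbf J(q)\|_{\mathrm{op}}\le Ca^{-1}\Omega_n(\epsilon).$$

**Example 2.5 (Nearly Gaussian tails).** Let $l(R)=L_G(R)e^{1+R^\beta}$ with $1\le\beta<2$. This function is nontrivial, since $X_0=\pm1/2$ is allowed by (A.1) below. Here $s(\epsilon)\asymp(\log(1/\epsilon))^{1-1/\beta}$, so
$$\omega_l(\epsilon)\sim\frac{2\beta}{2-\beta}\cdot\frac{\epsilon\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$
The case $\beta=1$ attains (2.2). In contrast, suppose that a nontrivial $l$ satisfies $l(R)\ge e^{-bR^2}$ for some $b<1/2$ and all large $R$. Then $B$ is bounded and $\omega_l(\epsilon)\asymp\epsilon\log(1/\epsilon)$, the same order as with no tail condition.

## 3. Score moments and Fisher-information continuity

For $r\ge2$ and a nonnegative function $p$ in the Sobolev space $W^{1,1}(\mathbb R)$, respectively $W^{2,1}(\mathbb R)$, put
$$I_r(p)=\int_{\{p>0\}}\Big|\frac{p'}p\Big|^rp,\qquad K_r(p)=\int_{\{p>0\}}\Big|\frac{p''}p\Big|^rp.$$
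We use the same notation for a random variable with density $p$. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set, so $p'$ and $p''$ vanish almost everywhere on $\{p=0\}$. Both functionals are convex and homogeneous of degree one. A density with finite Fisher information lies in $W^{1,1}$, and $J=I_2$.

### 3.1. Moments of the score of a sum

**Theorem 3.1 (Multiplicative score inequality).** *There is an absolute constant $C_0$ with the following property. If $X_1,\dots,X_n$ are independent with finite Fisher information, and $S=X_1+\dots+X_n$, then*
$$I_{2n}(S)\le C_0^n\prod_{i=1}^nJ(X_i),\qquad\text{and, for }n\ge2,\qquad K_n(S)\le C_0^n\prod_{i=1}^nJ(X_i).$$
*There is an i.i.d. sequence with finite Fisher information such that $I_r(X_1+\dots+X_n)=\infty$ for every $n$ and every $r>2n$.*

The proof has two parts. Integration by parts doubles the number of summands and the order of the moment. A decomposition of densities then allows us to merge sums of different lengths.

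**Lemma 3.2 (Doubling).** *Let $r\ge2$. For nonnegative $p\in W^{2,1}$, and for independent $X,Y$ with densities in $W^{1,1}$,*
$$I_{2r}(p)\le\Big(\frac{2r-1}{2r-2}\Big)^rK_r(p),\qquad K_r(X+Y)\le I_r(X)I_r(Y).$$

For $r=2$, inequalities of this form appear in [5].

*Proof.* The function $p'$ is bounded, integrable and vanishes at infinity. For $\delta>0$, let $A_\delta=\int|p'|^{2r}(p+\delta)^{1-2r}<\infty$. Integrating the derivative of $|p'|^{2r-2}p'(p+\delta)^{2-2r}$ and applying Hölder's inequality gives
$$(2r-2)A_\delta=(2r-1)\int\Big|\frac{p'}{p+\delta}\Big|^{2r-2}p''\le(2r-1)A_\delta^{1-1/r}K_r(p)^{1/r}.$$
The first inequality follows as $\delta\downarrow0$.

If $X,Y$ have densities $f,g$ and $p=f*g$, then $p''=f'*g'$. Hence
$$\frac{p''}{p}(X+Y)=\mathbb E\Big[\frac{f'}f(X)\frac{g'}g(Y)\,\Big|\,X+Y\Big],$$
and Jensen's inequality gives the second inequality. ∎

The next lemma applies Lipschitz truncation, a method familiar from the calculus of variations [1], to the density viewed as a function of its distribution function. This coordinate was used for Fisher information in [5, 6].

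**Lemma 3.3 (Decomposition by the size of the score).** *Let $f$ be a density with $J(f)<\infty$. There are a measurable function $\Lambda\ge0$ and nonnegative functions $g_j\in W^{1,1}$, $j\in\mathbb Z$, such that almost everywhere*
$$f=\sum_jg_j,\qquad\sum_{i\ge j}g_i\le f\mathbf 1_{\{\Lambda>2^j\}},\qquad|g_j'|\le3\cdot2^jf\mathbf 1_{\{\Lambda>2^j\}}.\tag{3.1}$$
*Moreover, $\int\Lambda^rf\le4^rI_r(f)$ for every $r\ge2$.*

*Proof.* Let $\Lambda(x)$ be the supremum of $\int_U|f'|\big/\int_Uf$ over bounded open intervals $U\ni x$ with $\int_Uf>0$. This is the uncentered maximal function of $\rho=f'/f$ with respect to the probability measure $f\,dx$.

On the line this maximal operator has weak type $(1,1)$ with constant $2$, because any finite family of intervals has a subfamily with the same union that covers each point at most twice. Applying this to $\rho\mathbf 1_{\{|\rho|>t/2\}}$ gives
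$$\int_{\{\Lambda>t\}}f\le\frac4t\int_{\{|\rho|>t/2\}}|\rho|f.$$
Integration against $rt^{r-1}dt$ yields $\int\Lambda^rf\le\frac{2r}{r-1}2^rI_r(f)\le4^rI_r(f)$. In particular, $\Lambda<\infty$ almost everywhere on $\{f>0\}$.

Let $F$ be the distribution function of $f$. For $t>0$, define
$$f_t(x)=\inf_{y\in\mathbb R}\{f(y)+t|F(x)-F(y)|\}.$$
Then $f_t$ is nondecreasing in $t$, and $0\le f_t\le\min(f,t)$ because $\inf f=0$. Since $|f_t(x)-f_t(y)|\le t|F(x)-F(y)|$, we have $f_t\in W^{1,1}$ and $|f_t'|\le tf$. If $\Lambda(x)\le t$, then $|f(x)-f(y)|\le t|F(x)-F(y)|$ for all $y$, and therefore $f_t(x)=f(x)$.

Set $g_j=f_{2^{j+1}}-f_{2^j}$. The first two assertions in (3.1) follow by telescoping. For the third, $|g_j'|\le3\cdot2^jf$, and $g_j$ vanishes on $\{\Lambda\le2^j\}$, so $g_j'=0$ almost everywhere on that set. ∎

**Proposition 3.4 (Unequal exponents).** *Let $m\in\{1,2\}$, and let $X_0,\dots,X_m$ be independent with $I_{r_i}(X_i)<\infty$, where $r_i\ge2$. Suppose that $r=(r_0+\dots+r_m)/m$ is at least $\max_ir_i$. Then the density $p$ of $S=X_0+\dots+X_m$ satisfies*
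$$\int\Big|\frac{p^{(m)}}p\Big|^rp\le\big((m+1)24^m\big)^r\prod_{i=0}^mI_{r_i}(X_i).$$
*In particular, $I_{r_0+r_1}(X_0+X_1)\le48^{r_0+r_1}I_{r_0}(X_0)I_{r_1}(X_1)$.*

*Proof.* Apply Lemma 3.3 to the density $f_i$ of $X_i$, obtaining $\Lambda_i$ and $g_{i,j}$. Then, in $L^1$,
$$p=\sum_{j_0,\dots,j_m}g_{0,j_0}*\dots*g_{m,j_m}.$$
For each term, let $i$ be the first position at which $j_i$ is maximal. Compute the $m$-th derivative of that term by differentiating each of the other $m$ factors once. Let $D$ be the sum of the absolute values of these derivatives.

Fix $i$ and $(j_h)_{h\ne i}$. By (3.1), the sum of $g_{i,j_i}$ over $j_i\ge\max_{h\ne i}j_h$ is at most $f_i\prod_{h\ne i}\mathbf 1_{\{\Lambda_i>2^{j_h}\}}$. Also, for nonnegative $\phi_0,\dots,\phi_m$,
$$\big((\phi_0f_0)*\dots*(\phi_mf_m)\big)(x)=p(x)\,\mathbb E\Big[\prod_h\phi_h(X_h)\,\Big|\,S=x\Big].$$
Writing $V_h=\Lambda_h(X_h)$, we obtain
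$$D(x)\le p(x)\sum_{i=0}^m\mathbb E\Big[\prod_{h\ne i}\ \sum_{j\in\mathbb Z}3\cdot2^j\mathbf 1_{\{2^j<\min(V_h,V_i)\}}\,\Big|\,S=x\Big].$$
The inner sum is at most $6\min(V_h,V_i)$. Let $M=\min_i\prod_{h\ne i}V_h$ be the product of the $m$ smallest $V_h$. For every $i$ we have $\prod_{h\ne i}\min(V_h,V_i)\le M$. Hence
$$D(x)\le(m+1)6^m\,p(x)\,\mathbb E[M\mid S=x].\tag{3.2}$$

The weights $w_i=1-r_i/r$ are nonnegative and sum to one, so
$$M\le\prod_i\Big(\prod_{h\ne i}V_h\Big)^{w_i}=\prod_hV_h^{r_h/r}.$$
By independence and Lemma 3.3, $\mathbb EM^r\le4^{mr}\prod_hI_{r_h}(X_h)$. Thus $D$ is integrable, the series may be differentiated term by term, and $|p^{(m)}|\le D$. Jensen's inequality applied to (3.2) completes the proof. ∎

*Proof of Theorem 3.1.* If $n$ is a power of two, then
$$I_{2n}(S)\le\Big(2-\frac1n\Big)^n\prod_iJ(X_i).\tag{3.3}$$
This is trivial for $n=1$. The step from $n$ to $2n$ follows from Lemma 3.2 with $r=2n$, since
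$$\frac{4n-1}{4n-2}\cdot\frac{2n-1}{n}=2-\frac1{2n}.$$

Let $A=(2\cdot48^2)^2$. We show by induction that $I_{2n}(S)\le A^n\prod_iJ(X_i)$ for all $n$. If $n$ is not a power of two, write $n=2^j+n'$ with $0<n'<n/2$, and split $S$ accordingly. Proposition 3.4 with $m=1$, (3.3) and the induction hypothesis give
$$I_{2n}(S)\le48^{2n}\,2^nA^{n'}\prod_iJ(X_i)\le A^n\prod_iJ(X_i).$$

To bound $K_n(S)$ for even $n$, split $S$ into two sums of $n/2$ terms and use the second inequality of Lemma 3.2. For odd $n\ge3$, split $S$ into sums of $(n-1)/2$, $(n-1)/2$ and $1$ terms. Then apply Proposition 3.4 with $m=2$ and exponents $n-1,n-1,2$, for which $r=n$. Both bounds therefore hold with $C_0=3\cdot24^2A$.

For the last assertion, take a density supported in $[0,1]$, with finite Fisher information, that equals $x/\log^2x$ for small $x>0$. Such a density exists because $1/(x\log^2x)$ is integrable at zero. For small $x>0$, the distribution function of $S$ satisfies
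$$F_S(x)\ge\mathbb P(X_1\le x/n)^n\ge c_nx^{2n}|\log x|^{-2n}.$$
If $I_r(S)<\infty$, Hölder's inequality gives $p(x)=\int_0^xp'\le I_r(S)^{1/r}F_S(x)^{1-1/r}$. Hence $F_S(x)=O(x^r)$, which forces $r\le2n$. ∎

### 3.2. Continuity of Fisher information

Let $\pi$ be a finite measure on the space of side information. For a function $p(x,y)\ge0$, write $J(p)=\int J(p(\cdot,y))\,\pi(dy)$, and similarly for $I_r$ and $K_r$. If $p$ is the joint density of $(X,Y)$ with respect to $dx\,\pi(dy)$, homogeneity gives $J(p)=\mathbb EJ(X\mid Y)$ and $K_r(p)=\mathbb EK_r(X\mid Y)$.

**Proposition 3.5 (Hölder estimate).** *Let $p,q\ge0$ be integrable with respect to $dx\,\pi(dy)$, with sections in $W^{2,1}$. If $k\ge2$ and $K_k(p),K_k(q)\le K<\infty$, then*
$$|J(p)-J(q)|\le10K^{1/k}\|p-q\|_1^{1-1/k}.$$

*Proof.* Both Fisher informations are finite by Lemma 3.2 and Hölder's inequality. Put $d=q-p$ and $p_t=(1-t)p+tq$. Fix $y$ and $\delta>0$, and let $\rho=p_t'/(p_t+\delta)$. Differentiation and integration by parts give
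$$\frac{\partial}{\partial t}\int\frac{p_t'^2}{p_t+\delta}\,dx=\int(2\rho d'-\rho^2d)\,dx=\int\Big(\rho^2-\frac{2p_t''}{p_t+\delta}\Big)d\,dx.\tag{3.4}$$
The last integrand is bounded in absolute value by $\psi_t|d|$, where $\psi_t=|p_t'/p_t|^2+2|p_t''/p_t|$. By convexity and Lemma 3.2,
$$\|\psi_t\|_{L^k(p_t)}\le I_{2k}(p_t)^{1/k}+2K_k(p_t)^{1/k}\le\tfrac72K^{1/k}.$$
Since $|d|\le p_t/\min(t,1-t)$, Hölder's inequality with respect to the measure $|d|\,dx\,\pi(dy)$ gives
$$\iint\psi_t|d|\le\tfrac72K^{1/k}\min(t,1-t)^{-1/k}\|d\|_1^{1-1/k}.$$
Moreover, $\int_0^1\min(t,1-t)^{-1/k}dt\le2\sqrt2$. We may therefore integrate (3.4) in $t$ and $y$ and let $\delta\downarrow0$, which gives
$$J(q)-J(p)=\int_0^1\iint\Big(\frac{p_t'^2}{p_t^2}-\frac{2p_t''}{p_t}\Big)(q-p)\,dx\,\pi(dy)\,dt.\tag{3.5}$$
The estimate follows because $7\sqrt2<10$. ∎

## 4. Proof of Theorem 2.1

By scaling, $\omega_{n,a}=\omega_{n,1}/a$. For the upper bound we group the summands into blocks and apply Theorem 3.1. For the lower bound we perturb a Gaussian by a rare jump, and place this perturbation on the event that all summands are narrow.

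### 4.1. The upper bound

Take $a=1$. If $n=1$, then $\Omega_1=1$, and convexity gives $0\le\mathbb EJ(W_1\mid Y)\le1$.

Now let $2\le k\le n<\infty$, with $k$ an integer. Split $\{1,\dots,n\}$ into $k$ blocks, each of size at least $n/(2k)$, and write $W_n=Z_1+\dots+Z_k$ accordingly. Stam's inequality [14] implies $J(\sum_{i=1}^mX_i)\le m^{-2}\sum_{i=1}^mJ(X_i)$ for independent variables. Hence a block of size $m$ satisfies
$$\mathbb EJ(Z_b\mid\boldsymbol\eta_n)\le n/m\le2k.$$
Given $\boldsymbol\eta_n$, the $Z_b$ are independent. The random variables $J(Z_b\mid\boldsymbol\eta_n)$ are also independent, because they depend on disjoint blocks of $\boldsymbol\eta_n$. Theorem 3.1 therefore gives
$$\mathbb EK_k(W_n\mid\boldsymbol\eta_n)\le C_0^k\prod_{b=1}^k\mathbb EJ(Z_b\mid\boldsymbol\eta_n)\le(2C_0k)^k.$$
In particular, the $W^{2,1}$ norm of the conditional density has finite expectation. The conditional density given $Y$ is an average of these densities. It therefore lies in $W^{2,1}$, and by convexity $\mathbb EK_k(W_n\mid Y)\le(2C_0k)^k$.

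Proposition 3.5, with $\pi=P_Y+P_{\tilde Y}$, now yields
$$\omega_{n,1}(\epsilon)\le20C_0\,k\,\epsilon^{1-1/k},\qquad2\le k\le n.\tag{4.1}$$
This also holds for $n=\infty$ and every finite $k\ge2$, since $\mathcal S_{\infty,1}\subset\mathcal S_{k,1}$.

If $n\le\log(e/\epsilon)$, take $k=n$. Otherwise take $k=\lfloor\log(e/\epsilon)\rfloor+1$, for which $2\le k\le n$, $k\le2\log(e/\epsilon)$ and $\epsilon^{-1/k}\le e$. In both cases (4.1) is at most $C\Omega_n(\epsilon)$.

### 4.2. The lower bound

The following calculation is of a type known from sparse normal-mean estimation; see Bickel [3].

**Lemma 4.1 (A rare jump).** *Let $N$ be integer-valued and independent of $G$, with finite variance and $\mathbb P(N\ne0)\le\theta\le1/2$. If $1\le r\le\sqrt{2\log(1/\theta)}$, then*
$$1-J(G+rN)\ge\frac{r^2}8\,\mathbb P(|N|=1).$$

*Proof.* Put $X=G+rN$ and $\alpha(x)=\mathbb P(N\ne0\mid X=x)$. Brown's identity [7] states that $1-J(X)=\mathbb E\operatorname{Var}(rN\mid X)$.

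For $|x|\le r$ and every $u$, we have $\varphi(x-u)/\varphi(x)\le e^{x^2/2}\le1/\theta$. Hence $\alpha(x)/(1-\alpha(x))\le2$, and
$$\operatorname{Var}(N\mid X=x)\ge\operatorname{Var}(\min(|N|,1)\mid X=x)=\alpha(x)(1-\alpha(x))\ge\alpha(x)/3.$$
It follows that
$$1-J(X)\ge\frac{r^2}3\mathbb P(N\ne0,\,|X|\le r)\ge\frac{r^2}3\mathbb P(|N|=1)\,\mathbb P(-2\le G\le0).$$
The last probability exceeds $3/8$. ∎

Let $0<\theta\le1/2$ and $r=\sqrt{2\log(1/\theta)}$, and let $N$ be Poisson with mean $\theta$. Then
$$\|P_G-P_{G+rN}\|_1\le2(1-e^{-\theta})<2\theta,\qquad1-J(G+rN)\ge\frac\theta8\log\frac1\theta.\tag{4.2}$$
Taking $\theta=\epsilon/2$ proves the lower bound for $n=\infty$.

For finite $n$, choose
$$2\theta=\max(\epsilon,e^{-n}),\qquad\delta=(\epsilon/2\theta)^{1/n}\le1.$$
Take mutually independent standard Gaussians $G_i$, Poisson variables $N_i$ with mean $\theta/n$, and Bernoulli variables $\chi_i$ with mean $\delta$. For $T\ge1$, set
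$$\xi_i=\chi_i\sqrt\delta\,G_i+(1-\chi_i)TG_i,\qquad\tilde\xi_i=\xi_i+\chi_i\sqrt{\delta n}\,rN_i.$$
By convexity, both variables have Fisher information at most $1+T^{-2}\le2$. The densities $p_T,q_T$ of their normalized sums thus belong to $\mathcal S_{n,1/2}$, with trivial side information.

Let $N=\sum_iN_i$. Separating the event that all $\chi_i$ equal one gives
$$p_T=\delta^nf_{\sqrt\delta G}+w_T,\qquad q_T=\delta^nf_{\sqrt\delta(G+rN)}+\tilde w_T.$$
On the complementary event, given all $\chi_i$ and $N_i$, the two normalized sums are Gaussian. They have the same variance, which is at least $T^2/n$, and their means differ by at most $rN$. Consequently
$$\|w_T-\tilde w_T\|_1\le r\theta\sqrt n/T,\qquad J(\tilde w_T)\le n/T^2,$$
and $w_T,w_T'\to0$ uniformly as $T\to\infty$.

By (4.2), $\|p_T-q_T\|_1\le2\theta\delta^n=\epsilon$ for large $T$. Fatou's lemma and convexity give, respectively,
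$$\liminf_{T\to\infty}J(p_T)\ge\delta^{n-1},\qquad\limsup_{T\to\infty}J(q_T)\le\delta^{n-1}J(G+rN).$$
Therefore
$$\omega_{n,1/2}(\epsilon)\ge\frac{\delta^{n-1}\theta}8\log\frac1\theta=\frac1{16}\,\epsilon^{1-1/n}(2\theta)^{1/n}\log\frac1\theta.$$
Finally, $(2\theta)^{1/n}\ge1/e$ and $\log(1/\theta)\ge(\log2)\min\{n,\log(e/\epsilon)\}$. This proves Theorem 2.1. ∎

This construction uses summands with large variance. The next example shows that, for fixed $n$, the exponent cannot be improved for uniformly bounded summands either.

**Example 4.2 (Bounded summands).** Fix $n\ge2$ and a $C^\infty$ density $b$ supported in $[0,1]$. Write $b_t(x)=t^{-1}b(x/t)$, and similarly for other densities. Let $\nu$ be the $2n$-point Gauss quadrature measure of $b_{1/2}$, and set
$$g=b_{1/2}*b_t,\qquad\tilde g=\nu*b_t.$$
These densities have the same moments of order less than $4n$. For small $t$, the translates that make up $\tilde g^{*n}$ have disjoint supports, so $J(\tilde g^{*n})=t^{-2}J(b^{*n})$. On the other hand, $J(g^{*n})\le J(b_{1/2})$. Fix $t\le1/2$ with $J(\tilde g^{*n})>J(g^{*n})$.

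Let $f=\delta g_{\sqrt\delta}+(1-\delta)b(\cdot-1)$, and define $\tilde f$ in the same way from $\tilde g$. Both are supported in $[0,2]$ and have bounded Fisher information as $\delta\to0$. When $n\sqrt\delta<1$,
$$f^{*n}=\delta^n(g^{*n})_{\sqrt\delta}+w,\qquad\tilde f^{*n}=\delta^n(\tilde g^{*n})_{\sqrt\delta}+\tilde w,$$
where the two terms of each sum have disjoint supports. Every term in the expansion of $w$ contains a factor $b(\cdot-1)$, so Taylor's formula gives
$$\|w-\tilde w\|_1\le n\|(g_{\sqrt\delta}-\tilde g_{\sqrt\delta})*b\|_1=O(\delta^{2n}).$$
Also $K_2(w)\le K_2(f^{*n})\le J(f)^2$, and likewise for $\tilde w$. Proposition 3.5 gives $J(w)-J(\tilde w)=O(\delta^n)$. Hence
$$\|f^{*n}-\tilde f^{*n}\|_1=O(\delta^n),\qquad J(\tilde f^{*n})-J(f^{*n})\asymp\delta^{n-1}.$$

## Appendix A. Proof of Theorem 2.2

Write $\lambda=\log(1/\epsilon)$, $s=s(\epsilon)$, $B=\lambda/s^2$ and $\kappa(R)=l(R)/L_G(R)$. Call a probability measure $\mu$ *admissible* if $\mu*\varphi\in\mathcal I_{1,l}$.

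**Step 1: Admissible measures.** Define
$$\tau_R(u)=\frac{\mathbb E[(u+G)^2\mathbf 1_{\{|u+G|\ge R\}}]}{L_G(R)}=e^{-u^2/2}\,\mathbb E\cosh(uZ_R),$$
where $Z_R$ has density proportional to $x^2\varphi(x)$ on $[R,\infty)$. A centered $\mu$ is admissible exactly when $\int\tau_R\,d\mu\le\kappa(R)$ for all $R$.

The function $\tau_R$ is even and nondecreasing in $|u|$, because $|u+G|$ increases stochastically with $|u|$. In the stochastic order, $Z_R-R\le Z_0\le Z_R$. The first comparison holds because the ratio of the densities, proportional to $(1+R/x)^2e^{-Rx}$, is decreasing. Since $\tau_0(u)=1+u^2$, we obtain, for $u\ge0$,
$$\max\{1+u^2,\ \tfrac12e^{uR-u^2/2}\}\le\tau_R(u)\le(1+u^2)e^{uR}.\tag{A.1}$$

Some admissible measure differs from $\delta_0$. Hence there are $c_0,u_0>0$ such that $\kappa(R)\ge\max\{1+c_0,\,c_0e^{u_0R}\}$ for all $R$. For $\epsilon\le c_0$, it follows that
$$s\ge u_0,\qquad B\le\lambda/u_0^2.\tag{A.2}$$
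We need the following two facts for small $\epsilon$.

(a) *If $B\ge16$, every admissible $\mu$ satisfies $\mu(|u|>4s)\le\epsilon^2$.*

Choose $R$ with $\lambda+\log\kappa(R)\le\frac43sR$. Markov's inequality and (A.1) give
$$\mu(|u|>4s)\le2\kappa(R)e^{8s^2-4sR}\le2e^{-5\lambda/2}\le\epsilon^2.$$

(b) *Fix $t\in(0,1/4)$ and put $r=t\min(s,\sqrt\lambda)$. Every symmetric probability measure $\mu$ on $[-r,r]$ with mass at most $\epsilon^{2t}$ outside the origin is admissible.*

By the definition of $s$, $e^{sR}\le\kappa(R)/\epsilon$. Thus (A.1) gives $\tau_R(r)\le(1+\lambda)\epsilon^{-t}\kappa(R)$. Since $\kappa\ge1+c_0$, for small $\epsilon$ and all $R$ we have
$$\int\tau_R\,d\mu\le1+(1+\lambda)\epsilon^t\kappa(R)\le\kappa(R).$$

**Step 2: Reduction to $B\to\infty$.** Every sequence $\epsilon\to0$ has a subsequence along which $B$ is bounded or tends to infinity. It suffices to treat these two cases.

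Suppose that $B$ is bounded. Theorem 2.1 gives $\omega_l(\epsilon)=O(\epsilon\lambda)$. For the converse, let $r=\frac15\min(s,\sqrt\lambda)\asymp\sqrt\lambda$. Let $N=\pm1$ with probability $\epsilon/4$ each, and $N=0$ otherwise. By (b), both $\delta_0$ and the law of $rN$ are admissible. Lemma 4.1 gives $\omega_l(\epsilon)\ge\epsilon r^2/16\asymp\epsilon\lambda$.

It remains to prove (2.1) along sequences with $B\to\infty$. Then (2.2) follows from (A.2) and the bounded case. Below we choose $r\asymp s$ and an integer $k\asymp\lambda/\log B$. By (A.2), any such choice satisfies
$$k\to\infty,\qquad k/r^2\to\infty,\qquad\log(k/r^2)\sim\log B.\tag{A.3}$$

**Step 3: Reduction to a second moment.** Let $\mu,\nu$ be probability measures on $[-r,r]$. Put $p=\mu*\varphi$, $q=\nu*\varphi$ and $d=q-p$. For every mixture $p_t$ of $p$ and $q$,
$$(\log p_t)'(x)=m_t(x)-x,\qquad(\log p_t)''(x)=v_t(x)-1,$$
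where the posterior mean and variance satisfy $|m_t|\le r$ and $0\le v_t\le r^2$. The kernel in (3.5) equals $2-2v_t-(x-m_t)^2$. Therefore
$$\Big|J(p)-J(q)-\int x^2d(x)\,dx\Big|\le\int(2+3r^2+2r|x|)\,|d(x)|\,dx.\tag{A.4}$$

**Step 4: The upper bound.** Fix $\gamma\in(0,1)$, and set
$$r=4s,\qquad k=\lceil2(1+\gamma)\lambda/\log B\rceil,\qquad T^2=2(1+\gamma)k.$$
Consider two admissible measures whose Gaussian convolutions are within $\epsilon$ in $L^1$. Move their mass outside $[-r,r]$ to the origin. By (a) and Theorem 2.1, this changes each density by at most $2\epsilon^2$ in $L^1$, and each Fisher information by $O(\epsilon^2\lambda)$. We may thus use Step 3, with $\|d\|_1\le(1+o(1))\epsilon$.

In the formula $d(x)=\varphi(x)\int e^{ux}e^{-u^2/2}(\nu-\mu)(du)$, replace $e^{ux}$ by its Taylor polynomial of degree $k-1$. This gives a polynomial $P$ of degree less than $k$ such that
$$|d(x)-P(x)\varphi(x)|\le\frac{2(r|x|)^k}{k!}e^{r|x|}\varphi(x).$$
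By the Cauchy–Schwarz inequality and (A.3),
$$\int(1+x^2)|d-P\varphi|\le(Cr^2/k)^{k/2}=\epsilon^{1+\gamma+o(1)}=o(\epsilon).\tag{A.5}$$

Next we use a restricted-range inequality of Mhaskar–Saff type [13]. Uniformly over polynomials $P$ of degree less than $k$,
$$\int_{|x|>T}(1+x^2)|P|\varphi\le o(1)\int|P|\varphi.\tag{A.6}$$
To verify it, note that $H=P\varphi$ lies in the span of the first $k$ Hermite functions $e_j$, which are orthonormal in $L^2(dx)$. Mehler's formula states that, for $0<z<1$,
$$\sum_{j\ge0}z^je_j(x)^2=\frac{1}{\sqrt{\pi(1-z^2)}}\exp\Big(-\frac{1-z}{1+z}x^2\Big).$$
Hence
$$H(x)^2\le\|H\|_2^2\,z^{-k}(1-z)^{-1/2}\exp\Big(-\frac{1-z}{1+z}x^2\Big).\tag{A.7}$$
The choice $z=1-1/k$ gives $\|H\|_\infty\le2k^{1/4}\|H\|_2$, and so $\|H\|_2\le2k^{1/4}\|H\|_1$. Now fix $z$ so close to one that $\log(1/z)<2(1+\gamma)\frac{1-z}{1+z}$. Then (A.7) proves (A.6), with a factor exponentially small in $k$.

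By (A.5) and (A.6), $\int_{|x|>T}(1+x^2)|d|=o(\epsilon)$. Since $d$ has integral zero,
$$\Big|\int x^2d(x)\,dx\Big|=\Big|\int\Big(x^2-\frac{T^2}2\Big)d(x)\,dx\Big|\le(1+\gamma+o(1))k\epsilon.$$
The right side of (A.4) is $O((1+r^2+r\sqrt k)\epsilon)=o(k\epsilon)$. Thus
$$\omega_l(\epsilon)\le\big(2(1+\gamma)^2+o(1)\big)\frac{\epsilon\lambda}{\log B},$$
and $\gamma$ is arbitrary.

**Step 5: The lower bound.** Fix $t\in(0,1/4)$. Let $r=ts$, and let $k$ be the largest multiple of $4$ not exceeding $2(1-3t)\lambda/\log B$.

Let $h_j=\mathrm{He}_j/\sqrt{j!}$ be the orthonormal Hermite polynomials for $\varphi$. With $N=\lfloor\sqrt k\rfloor$, set
$$Q=\frac1{\sqrt N}\sum_{i=0}^{N-1}h_{k/2-2i},\qquad d_0=\frac{(1-t)\epsilon}2(Q^2-1)\varphi.$$
The polynomial $Q$ is even and $\int Q^2\varphi=1$. The recurrence $xh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$ gives $\int x^2Q^2\varphi=(2+o(1))k$. Consequently
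$$\|d_0\|_1\le(1-t)\epsilon,\qquad\int x^2d_0=(1-t+o(1))k\epsilon,\qquad\int|x||d_0|=O(\sqrt k\,\epsilon).\tag{A.8}$$

We now approximate $d_0$ by the difference of two admissible mixtures. Write $d_0=\varphi\sum_jc_j\mathrm{He}_j/j!$. Then $c_j=0$ if $j=0$, if $j$ is odd, or if $j>k$. Gaussian hypercontractivity gives $\|Q\|_{L^4(\varphi)}\le3^{(\deg Q)/2}=3^{k/4}$, so
$$|c_j|\le\epsilon\,3^{k/2}k^{j/2}\qquad(j\le k).$$

A polynomial of degree at most $2k$ that is bounded by one on $[-r,r]$ is bounded by $(1+\sqrt2)^{2k}$ on the complex disc of radius $r$, by Bernstein's growth inequality. Its $j$-th coefficient is therefore at most $(1+\sqrt2)^{2k}r^{-j}$ in absolute value. Apply the Hahn–Banach and Riesz representation theorems to the functional $u^j\mapsto c_j$. This gives a signed measure $\sigma$ on $[-r,r]$ with
$$\int u^j\,d\sigma=c_j\quad(0\le j\le2k),\qquad\|\sigma\|_1\le\epsilon(Ck/r^2)^{k/2}=\epsilon^{3t+o(1)}.$$
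After symmetrization we may assume that $\sigma$ is symmetric. Its total mass is zero. By (b), for small $\epsilon$, the probability measures
$$\mu=\sigma^-+(1-\tfrac12\|\sigma\|_1)\delta_0,\qquad\nu=\sigma^++(1-\tfrac12\|\sigma\|_1)\delta_0$$
are admissible.

Let $d=(\nu-\mu)*\varphi=\sigma*\varphi$. The expansion $\varphi(x-u)=\varphi(x)\sum_ju^j\mathrm{He}_j(x)/j!$ yields
$$\Big\|\frac{d-d_0}\varphi\Big\|_{L^2(\varphi)}\le\|\sigma\|_1\Big(\sum_{j>2k}\frac{r^{2j}}{j!}\Big)^{1/2}\le\epsilon(C'r^2/k)^{k/2}=o(\epsilon).$$
Hence $\int(1+x^2)|d-d_0|=o(\epsilon)$. In particular, $\|d\|_1\le\epsilon$ for small $\epsilon$. Combining (A.3), (A.4) and (A.8), we obtain
$$\omega_l(\epsilon)\ge(1-t-o(1))k\epsilon=\big(2(1-t)(1-3t)-o(1)\big)\frac{\epsilon\lambda}{\log B}.$$
Letting $t\downarrow0$ completes the proof. ∎

## References

[1] E. Acerbi and N. Fusco. Semicontinuity problems in the calculus of variations. *Arch. Rational Mech. Anal.* 86 (1984), 125–145.

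[2] A. R. Barron. Entropy and the central limit theorem. *Ann. Probab.* 14 (1986), 336–342.

[3] P. J. Bickel. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, Academic Press, 1983, 511–528.

[4] S. G. Bobkov. Moments of the scores. *IEEE Trans. Inform. Theory* 65 (2019), 5294–5301.

[5] S. G. Bobkov. Fisher-type information involving higher order derivatives. arXiv:2412.10200.

[6] S. G. Bobkov, G. P. Chistyakov and F. Götze. Fisher information and the central limit theorem. *Probab. Theory Related Fields* 159 (2014), 1–59.

[7] L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42 (1971), 855–903.

[8] J. Chen and Y. Wu. Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

[9] O. Johnson and A. Barron. Fisher information inequalities and the central limit theorem. *Probab. Theory Related Fields* 129 (2004), 391–409.

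[10] J. Jung and C. Gao. Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202.

[11] P.-L. Lions and G. Toscani. A strengthened central limit theorem for smooth densities. *J. Funct. Anal.* 129 (1995), 148–167.

[12] Z.-M. Ma, L.-Q. Yao, S. Yuan and H.-Z. Zhang. Entropic conditional central limit theorem and Hadamard compression. arXiv:2401.11383.

[13] H. N. Mhaskar and E. B. Saff. Extremal problems for polynomials with exponential weights. *Trans. Amer. Math. Soc.* 285 (1984), 203–234.

[14] A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2 (1959), 101–112.

[15] T. Ye and L.-Q. Yao. Conditional Fisher-information central limit theorems under log-concavity with information-theoretic consequences. arXiv:2609.07150.

[16] T. Ye, L.-Q. Yao, S. Yuan and G. Wang. A finite-entropy criterion for the entropic conditional central limit theorem. arXiv:2608.30579.
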